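# Average Causal Effect Estimation in Unknown DAGs with Hidden Variables: A Formula That Checks Its Own Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of causal effects under treatment primal fixability require the analyst to supply the causal graph, and different graphs lead to different identifying functionals. We show that one binary instrument can replace the graph, and that its validity need not be assumed. We study a ratio of observed densities that makes no reference to the order or roles of the remaining variables. If a baseline variable is an instrument and the treatment is primal fixable, this ratio equals the joint post-intervention density wherever its denominator is nonzero, whatever the graph. Our main theorem is a converse. In every finite-state hidden-variable DAG, for almost every parameter value, the ratio sums to one if and only if the baseline variable is an instrument and the treatment is primal fixable. A single scalar equation therefore verifies both assumptions and certifies the answer. A topological version holds for continuous variables. We construct a doubly robust estimator and a test whose number of nuisance functions does not depend on the graph. Finally, for a randomized monotone instrument and variables recorded in unknown coordinates, we characterize the testable implications of primal fixability by Jensen inequalities for biconvex functions.

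## 1 Introduction

Unmeasured confounding does not always prevent identification of the average causal effect (ACE). The back-door and front-door criteria (Pearl, 1995) extend to *primal fixability*, which asks that no bidirected path join the treatment to one of its children. Tian and Pearl (2002) proved that this is exactly the condition under which the graph and the observed law determine the joint post-intervention distribution. Bhattacharya, Nabi and Shpitser (2022) derived influence functions for this class. Guo and Nabi (2024) developed regression-based one-step and targeted estimators, and Nabi, Guo and Liu (2026) studied efficiency under Verma constraints.

All of these methods take the graph as input. The estimators of Guo and Nabi need a topological order and the membership of the treatment's district, and an error in either can change the estimand. Their discussion singles out this dependence and suggests that instrumental variables might help validate assumptions across the primal fixable class.

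Partial answers are available. Entner, Hoyer and Spirtes (2013) use a baseline variable to verify a back-door adjustment set. Jaber, Zhang and Bareinboim (2019) determine what can be identified from conditional independences alone. Shah, Shanmugam and Kocaoglu (2023) verify certain front-door-like formulas when all children of the treatment are known, and ask whether less structural knowledge would suffice. Closest to our work, Bhattacharya and Nabi (2022) consider four vertices with designated roles: an anchor, a treatment, a mediator and an outcome. Under a faithfulness assumption, a Verma constraint then verifies primal fixability, and a further independence verifies that the anchor is an instrument.

Instruments alone do not resolve the problem. Under monotonicity they identify effects among compliers (Imbens and Angrist, 1994). Identifying the ACE requires more, usually a homogeneity restriction (Robins, 1994; Hernán and Robins, 2006; Wang and Tchetgen Tchetgen, 2018).

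We treat graphs of any size, with no roles assigned to the mediators. Let $A$ be a binary treatment, $Z$ a binary variable not affected by it, and $V$ the remaining observed variables. Without covariates, our object of study is

$$
F_1(v)=\frac{p(A{=}1,v\mid Z{=}1)\,p(A{=}0,v\mid Z{=}0)-p(A{=}1,v\mid Z{=}0)\,p(A{=}0,v\mid Z{=}1)}{p(A{=}0,v\mid Z{=}0)-p(A{=}0,v\mid Z{=}1)} .
$$

*First*, when $Z$ is an instrument, $F_1$ recovers the density of $V$ under treatment in every primal fixable graph, without faithfulness (Theorem 2). *Second*, and most importantly, for generic parameters the equation $\sum_vF_1(v)=1$ holds exactly when both assumptions are true (Theorem 4). If the formula returns a probability distribution, it returns the right one. *Third*, estimation and testing can be carried out without learning any graph (Theorem 8). *Fourth*, we determine what else the data can refute when the causal variables are recorded in entangled form (Theorem 9).

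Section 2 sets up the graphical framework. Sections 3 and 4 present the formula and the certificate. Section 5 treats estimation, Section 6 treats testable implications, and Section 7 concludes. Proofs are in the Appendix.

## 2 Causal models with hidden variables: from known to unknown graphs

Let $\mathcal G$ be a DAG on observed variables $O$ and hidden variables $U$, with standard Borel state spaces. Each vertex is a measurable function of its parents and an independent error. Hidden vertices may have parents. Partition

$$O=X\cup\{Z,A\}\cup V,$$

where $Z$ and $A$ are binary and the covariate set $X$ may be empty. The outcome $Y$ is a bounded function of $(X,V)$. We write $V(a)$ and $Y(a)$ for potential values under $A=a$.

Our only standing assumption is the following.

> **(T)** No member of $X\cup\{Z\}$ is a descendant of $A$, and $e_z(X):=P(Z=z\mid X)>0$ for $z=0,1$.

The set $V$ may contain pre-treatment and post-treatment variables, unlabelled and in unknown order.

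The latent projection of $\mathcal G$ has an edge $W\to W'$ if $\mathcal G$ has a directed path from $W$ to $W'$ with hidden interior. It has an edge $W\leftrightarrow W'$ if $\mathcal G$ has a collider-free path $W\leftarrow\cdots\to W'$ with hidden interior.

**Definition 1.** The treatment $A$ is *primal fixable* if, in the latent projection, no path of bidirected edges joins $A$ to a child of $A$.

The *split graph* $\mathcal G^*$ moves all outgoing edges of $A$ to a new source vertex $I$, so that $A$ becomes a sink. We let $I$ be a fair coin. Given $I=a$, the observed vertices of $\mathcal G^*$ have the law of $(X,Z,A,V(a))$. This is the single-world intervention graph of Richardson and Robins (2013), with a randomized intervention value. By (T), $Z$ is d-separated from $I$ given $X$.

**Definition 2.** The variable $Z$ is an *instrument* if, in $\mathcal G^*$ and given $X$,

- **(I1)** $Z$ is d-separated from $V$, and
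- **(I2)** $Z$ is d-connected to $A$.

This allows $Z$ to be a cause of $A$ or merely to be confounded with it. The next lemma restates the Tian–Pearl criterion in the split graph.

**Lemma 1.** *The treatment is primal fixable if and only if $I$ and $A$ are d-separated in $\mathcal G^*$ given $C:=X\cup\{Z\}\cup V$.*

See Appendix A.1 for a proof. We also use the following published facts.

- D-separation implies conditional independence. It is equivalent to separation in the moral graph of the ancestors of the variables involved (Lauritzen et al., 1990).
- Two vertices are d-connected if and only if they are joined by a walk whose colliders all lie in the conditioning set and whose non-colliders all lie outside it (Koster, 2002). We call such a walk *active*.
- If every vertex has a finite state space with at least two values, then for Lebesgue-almost every choice of conditional probability tables, every d-connection yields a conditional dependence (Meek, 1995).

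## 3 Identification without the graph

Let $p_a$ be the density of $(X,V(a))$ with respect to a $\sigma$-finite measure $\mu$ that dominates both potential laws. Define the observed-data functions

$$
t_z(x,v)=\frac{p(x,Z{=}z,A{=}1,v)}{e_z(x)},\qquad u_z(x,v)=\frac{p(x,Z{=}z,A{=}0,v)}{e_z(x)} .
$$

Set $c_1=t_1-t_0$, $c_0=u_0-u_1$ and $D=t_1u_0-t_0u_1$. The formula and its total mass are

$$
F_a=\frac{D}{c_{1-a}},\qquad m_a=\int F_a\,d\mu, \tag{1}
$$

with $F_a=0$ wherever $c_{1-a}=0$. Because (1) is homogeneous of degree one, the measure $F_a\,d\mu$ is the same for every $\mu$ dominating the observed law.

**Theorem 2.** *Suppose that $Z$ is an instrument and $A$ is primal fixable. Then*

$$F_a=p_a\qquad\text{almost everywhere on }\{c_{1-a}\neq0\}.$$

*Consequently, if $0\le Y\le1$,*

$$
\int YF_a\,d\mu\ \le\ \mathbb E[Y(a)]\ \le\ \int YF_a\,d\mu+1-m_a .
$$

*If $m_a=1$, then $F_a$ is the density of $(X,V(a))$.*

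See Appendix A.2 for a proof. The reason is geometric. At each $(x,v)$ where both potential densities are positive, primal fixability places the point $(u_z,t_z)$ on the line

$$
\frac{u}{p_0}+\frac{t}{p_1}=1 . \tag{2}
$$

The instrument moves the point along this line. Two distinct positions determine the line, and its intercepts are the potential densities.

The condition $m_a=1$ thus expresses overlap and relevance in observable form. For example, it holds when the two potential laws are mutually absolutely continuous, $Z$ is randomized with $A$ as its only child, and $Z$ strictly increases the probability of treatment at every value of the other parents of $A$.

**Example 1.** Start from $Z\to A\to M\to L\to Y$ and add one of the following edge sets:

- $A\to L$, $M\to Y$ and $A\leftrightarrow Y$;
- $A\leftrightarrow L$ and $L\leftrightarrow Y$;
- $A\to Y$, $A\leftrightarrow L$ and $M\leftrightarrow Y$.

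These are the running examples of Guo and Nabi (2024), with covariates omitted and an instrument attached. They have three different Tian–Pearl functionals. Formula (1), with $V=(M,L,Y)$, applies to all three.

Without an instrument there is no common formula. Already $A\to Y$ and $A\leftrightarrow Y$ are both primal fixable and generate the same observed laws, with different effects.

**Remark 1.** The ingredients of Theorem 2 have precedents. Identity (2) follows from the Tian–Pearl factorization, which also underlies the effect-on-the-treated formula of Shpitser and Pearl (2009). For discrete $V$, expression (1) is the multiplicative structural mean model estimand (Robins, 1994; Hernán and Robins, 2006), applied separately to the indicator of each cell $\{V=v\}$. Theorem 2 connects the two: primal fixability implies multiplicative homogeneity for every cell of the joint distribution, although homogeneity can fail for $Y$ itself.

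Since (1) never uses the coordinates of $V$, they need not be recorded separately.

**Corollary 3.** *Suppose the conditions of Theorem 2 hold and $m_a=1$. Let $\tilde V=f(V)$ satisfy $V\perp(Z,A)\mid X,\tilde V$. Then (1), computed from $(X,Z,A,\tilde V)$, is the density of $(X,f(V(a)))$. In particular, this holds for every measurable injection $f$, known or unknown.*

## 4 One equation that certifies the assumptions

We now assume only (T). The variable $Z$ may affect the outcome directly, may be confounded with it, or may be irrelevant. The treatment may be confounded with any variable.

Give every vertex of $\mathcal G$, observed or hidden, any finite state space with at least two values. Let $\theta$ collect the conditional probability tables.

**Theorem 4.** *Fix $a\in\{0,1\}$. For every such DAG satisfying (T), and for Lebesgue-almost every $\theta$, the following are equivalent:*

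1. *$Z$ is an instrument and $A$ is primal fixable.*
2. *$m_a=1$.*
3. *$F_a$ is the distribution of $(X,V(a))$.*

See Appendix A.3 for a proof. The substantive implication is from 2 to 1. A large graph can violate the assumptions in many ways at once, and $m_a$ sums their contributions over all cells. The theorem says that no graphical structure makes these contributions cancel identically.

The certificate uses more than conditional independence. The graph $Z\to A\to M\to Y$ with $A\leftrightarrow Y$ has the same conditional independences with or without the edge $A\to Y$. Generically, $m_a=1$ without this edge and $m_a\ne1$ with it.

Neither qualification in Theorem 4 can be removed. If the only edge at $Z$ is $A\to Z$, then generically $m_a=1$ and $F_a=p(x)p(v\mid a,x)$, regardless of confounding. Hence (T) is needed. Exceptional parameters are also unavoidable, since changing the treated outcomes of units who never take treatment leaves the observed law intact.

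**Corollary 5.** *Allow any vertices other than $Z$ and $A$ to take values in $[0,1]$. Let $\theta$ range over continuous, strictly positive conditional densities, with the supremum norm. Outside a nowhere dense set, statements 1–3 are equivalent at every $\theta$ for which $c_{1-a}$ has no zero.*

Guo and Nabi observe that marginalization can make a treatment primal fixable. Such marginalizations can also be recognized without the graph. Given a set of variables known not to be descendants of $A$, call $(X,Z,V)$ a *candidate* if $X$ and the binary variable $Z$ come from this set, and $V$ is any set of other measured variables that contains $Y$.

**Corollary 6.** *In the finite-state setting, for almost every $\theta$, the following holds for all candidates simultaneously. A candidate has $m_1=1$ if and only if, after all unused variables are hidden, $Z$ is an instrument and $A$ is primal fixable. Every such candidate satisfies*

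$$\mathbb E[Y(1)-Y(0)]=\int Y(F_1-F_0)\,d\mu .$$

See Appendix A.4 for both proofs. The choice $V=\{Y\}$ corresponds to the setting of Entner et al. (2013). The choice $V=\{M,Y\}$ includes the combined instrument and front-door model of Bhattacharya and Nabi (2022).

## 5 Influence function based estimation and asymptotic properties

We treat $a=1$; the other case follows by exchanging treatment labels. For bounded $g(X,V)$, let

$$\psi_g=\int gF_1\,d\mu .$$

The choice $g=Y$ gives the target and $g=1$ gives the certificate. Take $\mu$ to be the observed law of $(X,V)$, assume $c_0\neq0$ almost surely, and define

$$
\rho=\frac{c_1}{c_0},\qquad \lambda_1=\frac{u_0}{c_0},\qquad \lambda_0=1-\lambda_1 .
$$

Given $e$, these functions can be computed from one classifier for $(Z,A)$ given $(X,V)$. This uses Bayes' rule in the same spirit as Guo and Nabi (2024). Put

$$
H=g\,\lambda_Z\,\rho^{1-A},\qquad b_z(X)=\mathbb E[H\mid Z=z,X],\qquad
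\Phi=\frac{H-b_Z(X)}{e_Z(X)}+b_0(X)+b_1(X).
$$

Let $\hat H$ and $\hat\Phi$ be formed from estimates $\hat\rho,\hat\lambda,\hat e,\hat b$, with $\hat\lambda_0+\hat\lambda_1=1$. Holding these estimates fixed, write $\bar b_z=\mathbb E[\hat H\mid Z=z,X]$.

**Lemma 7.** *Whenever the terms are integrable,*

$$
P\hat\Phi-\psi_g=\int g\,(\hat\rho-\rho)(\hat\lambda_0-\lambda_0)\,c_0\,d\mu
+\sum_{z}\mathbb E\Big[\Big(\frac{e_z}{\hat e_z}-1\Big)(\bar b_z-\hat b_z)\Big].
$$

If $e$ is known, $\hat\Phi$ is therefore unbiased when either $\rho$ or $\lambda$ is correctly specified.

Given $n$ independent observations, let $\hat\psi_g$ be the cross-fitted average of $\hat\Phi$, with a fixed number of equal folds (Chernozhukov et al., 2018). Let $\hat\sigma_g^2$ be the corresponding sample variance, and let $\|\cdot\|$ denote the $L^2(P)$ norm.

**Theorem 8.** *Consider any sequence of laws, whose graphs and dimensions may change with $n$. Suppose $g,\rho,\lambda,1/e$ and $\hat\rho,\hat\lambda,1/\hat e,\hat b$ are uniformly bounded. Suppose that in each fold the four errors below are $o_P(1)$ and*

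$$
\|\hat\rho-\rho\|\,\|\hat\lambda-\lambda\|+\|\hat e-e\|\,\|\hat b-\bar b\|=o_P(n^{-1/2}).
$$

*Then $\hat\psi_g-\psi_g=(P_n-P)\Phi+o_P(n^{-1/2})$. If $\operatorname{Var}(\Phi)$ is bounded away from zero, then $\sqrt n(\hat\psi_g-\psi_g)/\hat\sigma_g$ converges in distribution to $N(0,1)$.*

See Appendix A.5 for proofs. Taking $g=Y$ gives Wald intervals for $\mathbb E[Y(1)]$. They are valid uniformly over primal fixable models that have an instrument, have $m_1=1$, and meet these conditions uniformly. No faithfulness is required, because no graph is selected.

Taking $g=1$ gives the statistic $\sqrt n(\hat\psi_1-1)/\hat\sigma_1$. It tests instrument validity and primal fixability jointly, with one degree of freedom. The test is consistent against any fixed law with $m_1\ne1$ that meets the conditions of Theorem 8.

## 6 On the remaining testable implications

The mass equation detects almost every violation, but not every violation. We now describe everything that can be refuted in the setting of Corollary 3, where the coordinates are unknown as well as the graph.

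Take $X=\emptyset$. Let $\mathcal P$ be the set of laws of $(Z,A,V)$ obtained from a hidden-variable DAG with observed vertices $Z,A,W_1,\dots,W_K$, for some finite $K$, such that:

- $Z$ has no parents, its only child is $A$, and the potential treatments satisfy $A(1)\ge A(0)$;
- $A$ is primal fixable, and the laws of $W(0)$ and $W(1)$ are mutually absolutely continuous;
- $V$ is a function of $W$ with $W\perp(Z,A)\mid V$.

Consider an observed law $P$ with $c_0,c_1>0$ and $1/L\le\rho\le L$ almost surely, for some $L>1$. Define

$$
\tau=\frac{(u_1,\ c_0,\ t_0/\rho)}{F_0},\qquad \bar\tau=\Big(\int u_1\,d\mu,\ \int c_0\,d\mu,\ \int t_0\,d\mu\Big).
$$

Both lie in the probability simplex $\Delta$ on $\{0,1,2\}$. For laws in $\mathcal P$, they give the conditional and marginal probabilities of being a never-taker, a complier or an always-taker. A function on $\mathcal K=[1/L,L]\times\Delta$ is *biconvex* if it is convex in each of its two arguments separately.

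**Theorem 9.** *If $P\in\mathcal P$, then*

$$
\int\varphi(\rho,\tau)\,F_0\,d\mu\ \ge\ \varphi(1,\bar\tau)
\quad\text{for every continuous biconvex }\varphi\text{ on }\mathcal K. \tag{3}
$$

*Conversely, suppose (3) holds, and let $\zeta$ be an independent uniform variable. Then the law of $(Z,A,(V,\zeta))$ is a total variation limit of laws in $\mathcal P$.*

See Appendix A.6 for a proof. The key observation is that revealing the vertices in causal order produces a *bi-martingale* in the sense of Aumann and Hart (1986). Each vertex updates either the likelihood ratio or the compliance probabilities, but never both. The converse uses their biconvex separation idea, in the form familiar from the theory of laminates (Pedregal, 1993).

The choices $\varphi=\pm1$ and $\varphi=\pm\rho$ give $m_0=m_1=1$. The other inequalities are strictly stronger.

**Example 2.** Let $V$ have three values, with $F_0$-probabilities $1/4,3/8,3/8$. Put $\tau=(1/3-\xi,\,1/3,\,1/3+\xi)$. With $\eta=1/10$, let $(\rho-1,\xi)$ take the respective values

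$$\eta(-3,-3),\qquad \eta(3,-1),\qquad \eta(-1,3).$$

The variables $\rho-1$, $\xi$ and $(\rho-1)\xi$ have mean zero, so this defines an observed law with $m_0=m_1=1$. The biconvex function $(\rho-1+\eta)_+(\xi+\eta)_+$ vanishes at all three points but equals $\eta^2$ at $(1,\bar\tau)$. This law is therefore not in $\mathcal P$.

## 7 Discussion

Given an instrument, the graph-specific formulas for primal fixable effects can be replaced by one formula. Generically, its normalization verifies every structural assumption it needs, apart from the temporal condition (T).

Several limitations remain. The certificate is generic, so it cannot have uniform power against all violations (Robins et al., 2003). In particular, the uniform coverage in Section 5 assumes the structural conditions and does not extend to intervals reported after selection by the test. The weights $\lambda$ become large when the instrument is weak, so a trusted graph may permit much greater precision. We have not studied finite-sample performance or efficiency bounds for the union of graphs, and the search in Corollary 6 can involve exponentially many candidates.

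Our results also do not subsume all earlier criteria. The anchor of Bhattacharya and Nabi (2022) may affect the mediator directly, and Shah et al. (2023) need no instrument. Extending the certificate to such anchors, to multivalued treatments, and to effects identified without primal fixability, as in the Napkin graph, remains open.

## Appendix A: Proofs

### A.1 Primal fixability in the split graph

Suppose an active walk given $C$ joins $I$ and $A$. By passing to a subwalk, we may assume that these vertices occur only at its ends. Its colliders are then observed and its interior non-colliders are hidden. It has at least one collider, since a directed walk from $I$ to $A$ would give a cycle in $\mathcal G$.

Discard any pieces that return to the same observed vertex. The remaining pieces project to

$$A\to W_1\leftrightarrow\cdots\leftrightarrow W_k\leftrightarrow A,$$

so $A$ is not primal fixable. Conversely, replacing each edge of such a configuration by its defining path in $\mathcal G$ gives an active walk from $I$ to $A$. This proves Lemma 1. ∎

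### A.2 The identifying formula

Let $s_z^a(x,v)=P(A=1\mid X=x,Z=z,V(a)=v)$. Under (I1), $Z$ is d-separated from $V\cup\{I\}$ given $X$, so $Z\perp V(a)\mid X$. Since $V=V(a)$ on $\{A=a\}$,

$$
t_z=p_1s_z^1,\qquad u_z=p_0(1-s_z^0). \tag{4}
$$

If $A$ is primal fixable, Lemma 1 gives a common version $s_z$ of $s_z^0$ and $s_z^1$. Hence

$$
c_a=p_a(s_1-s_0),\qquad D=p_0p_1(s_1-s_0).
$$

It follows that $F_a=p_a\mathbb I(c_{1-a}\ne0)$, which proves all claims of Theorem 2.

For Corollary 3, take $\mu$ to be the observed law of $(X,V)$. Then $t_z=P(Z=z,A=1\mid X,V)/e_z(X)$, and similarly for $u_z$. By the assumed independence, these functions are unchanged when $V$ is replaced by $\tilde V$. The measure given by (1) for $(X,\tilde V)$ is therefore the image of the measure given by (1) for $(X,V)$. ∎

### A.3 The certificate

We first need a standard reduction of d-connections to trees (compare Geiger, Verma and Pearl, 1990; Meek, 1995). A *tail* of a collider is a directed path from it, possibly of length zero, that meets $C$ exactly in its last vertex.

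**Lemma 10.** *If $A$ is not primal fixable, then $\mathcal G^*$ contains a path $\pi$ from $I$ to $A$ with no non-collider in $C$, together with a tail for each collider. The tails are pairwise disjoint and meet $\pi$ only at their first vertices.*

*Proof.* By Lemma 1, a path with tails exists, without the disjointness requirements. Choose one that minimizes first the number of colliders and then the sum of the lengths of the path and its tails.

Suppose the tail of a collider $\gamma$ returns to $\pi$, first at $w$. Replace the part of $\pi$ between $\gamma$ and $w$ by this piece of the tail. The vertex $\gamma$ and the interior of the piece become non-colliders, and they lie outside $C$. If $w$ is now a collider, the rest of the tail serves as its tail. Otherwise $w$ was already a non-collider, so $w\notin C$. The new configuration has fewer colliders, or equally many and smaller total length. This contradicts minimality.

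Suppose two tails meet. Follow one to its first intersection with the other, and reroute $\pi$ through the two initial pieces. This replaces at least two colliders by one, again a contradiction. ∎

**Proof of Theorem 4.** By symmetry take $a=1$. Label the states of each vertex $0,1,\dots$, and call its conditional probability table its *mechanism*.

*Step 0: reduction to an identity.* Each $c_0(x,v)$ and $D(x,v)$ is a rational function of $\theta$, with denominator a product of probabilities $p(x,z)$.

We will repeatedly use a relabelling argument. Permuting the states of the vertices in $X\cup V$ is a linear bijection of the parameter space, and such permutations act transitively on the cells $(x,v)$. Thus, if a function such as $c_0(x,v)$ is not identically zero for one cell, the same is true for every cell. For almost every $\theta$, it is then nonzero in all cells.

Assume statement 1. We have

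$$
\sum_vc_0(x,v)=p(x)\{P(A=1\mid Z=1,x)-P(A=1\mid Z=0,x)\}.
$$

By (I2) and Meek's theorem, this is not identically zero for some $x$. By relabelling, $c_0$ has no zero for almost every $\theta$. Theorem 2 gives statement 3, which implies statement 2.

It remains to show that statement 1 holds whenever $m_1=1$ on a set of positive measure. Under this supposition $c_0$ is not identically zero, since otherwise $m_1=0$. Hence $m_1$ agrees almost everywhere with the rational function $\sum D/c_0$, which must be identically one. Therefore

$$
\sum_{x,v}\frac{D(x,v)}{c_0(x,v)}=1 \tag{5}
$$

at every parameter, including boundary parameters, at which all $p(x,z)$ and all $c_0(x,v)$ are nonzero.

*Step 1: (I1) holds.* Otherwise a path d-connects $Z$ to $V$ given $X$ in $\mathcal G^*$. It avoids the unconditioned sink $A$. It also avoids $I$, which is d-separated from $Z$ given $X$. It is thus d-connecting in the graph obtained from $\mathcal G$ by deleting $A$.

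Let $A$ be a fair coin that its children ignore, and choose the other mechanisms generically. By Meek's theorem and relabelling, $p(v\mid Z=0,x)\neq p(v\mid Z=1,x)$ for all $(x,v)$. So $c_0$ has no zero. But $t_z=u_z$, so $D=0$, contradicting (5).

*Step 2: (I2) holds.* Otherwise $Z$ is d-separated from $V\cup\{A,I\}$ given $X$. Then $c_0$ is identically zero, which has been excluded.

From now on, suppose that $A$ is not primal fixable, and take $\pi$ and its tails from Lemma 10. We will contradict (5).

*Step 3: two separate inputs to the treatment.* Let $\mathcal N$ be the set of ancestors of $C$ in $\mathcal G^*$, including $C$ itself. Then $A\notin\mathcal N$. Form the moral graph on $\mathcal N$ and delete $X$. Let $\mathcal N_Z$ be the component of $Z$, and let $\mathcal N_V$ be the union of the other components. By (I1),

$$
V\subseteq\mathcal N_V,\qquad \mathcal N_Z\perp\mathcal N_V\mid X. \tag{6}
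$$

The tail of the first collider of $\pi$ ends at a descendant of $I$, which belongs to $V$ by (T). Hence $I\in\mathcal N_V$.

The path $\pi$ ends with a directed segment $S\to\cdots\to A$, where $S$ is its last fork, that is, its last vertex with two outgoing path edges. The vertex $S$ is an ancestor of a collider, so $S\in\mathcal N$. Let $B_V$ be the last vertex of this segment in $\mathcal N$.

The part of $\pi$ from $I$ to $B_V$ lies in $\mathcal N$. Its non-colliders lie outside $X$, and consecutive ones are adjacent in the moral graph. Thus they all lie in $\mathcal N_V$, and in particular $B_V\in\mathcal N_V$. No tail ends at $Z$, since such a tail would join $Z$ to one of these non-colliders while avoiding $X$.

By (I2), there is also a path d-connecting $Z$ to $A$ given $X$. Let $B_Z$ be its last vertex in $\mathcal N$. The next edge points out of $B_Z$, because $\mathcal N$ is ancestral. All colliders of the path lie in $\mathcal N$, so the remainder is directed from $B_Z$ to $A$.

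The initial part of this path lies in $\mathcal N$ and shows that $B_Z\in\mathcal N_Z$. It also shows that $B_Z$ either equals $Z$ or is d-connected to it given $X$. Define

$$
\alpha_z(x)=P(B_Z=1\mid Z=z,X=x),\qquad
\beta_a(x,v)=P(B_V=1\mid X=x,V=v,I=a).
$$

By Meek's theorem and relabelling, now including the states of $B_Z$, we have $\alpha_1(x)\ne\alpha_0(x)$ for all $x$ and almost all mechanisms on $\mathcal N$. This is immediate if $B_Z=Z$.

*Step 4: an additive treatment mechanism.* The directed paths from $B_Z$ and $B_V$ to $A$ leave $\mathcal N$ after their distinct initial vertices. Let $J$ be the first vertex of the former path that lies on the latter.

Let the vertices before $J$ on the two paths transmit $\mathbb I(B_Z=1)$ and $\mathbb I(B_V=1)$, respectively. Let $J$ copy one of these bits, chosen by a fair coin, and transmit the result to $A$ along the latter path. This changes no mechanism in $\mathcal N$, and gives

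$$
P(A=1\mid\mathcal N)=\tfrac12\{\mathbb I(B_Z=1)+\mathbb I(B_V=1)\}.
$$

By (6), $s_z^a=(\alpha_z+\beta_a)/2$. Equation (4) requires only (I1), so $c_a=p_a(\alpha_1-\alpha_0)/2$. For almost all mechanisms on $\mathcal N$, this has no zero, and

$$
\frac D{c_0}=t_0+u_0\frac{c_1}{c_0}=p_1\Big\{1+\frac{\beta_1-\beta_0}{2}\Big\}.
$$

Equation (5) now yields

$$
\sum_{x,v}p_1\beta_0=\sum_{x,v}p_1\beta_1=P(B_V=1\mid I=1). \tag{7}
$$

By continuity, (7) holds for all strictly positive mechanisms on $\mathcal N$. It also holds at boundary mechanisms for which $p_1\ll p_0$. Indeed, terms with limiting $p_0>0$ converge, and the other terms tend to zero because $p_1\to0$ and $0\le\beta_0\le1$.

*Step 5: a contradiction to (7).* We use a parity construction of the kind found in non-identification proofs (Shpitser and Pearl, 2006), with one biased bit.

Suppose $\pi$ has $k\ge1$ colliders. It then has $k$ forks, $S_1,\dots,S_k=S$, in order. Let $S$ be Bernoulli$(1/3)$, and let the other forks be independent fair bits. Let every other vertex of $\pi$ after $I$ and up to $B_V$, and every tail vertex, be the sum modulo two of its parents in this tree. Set all remaining vertices of $\mathcal N$ other than $I$ to zero. The disjointness in Lemma 10 makes these assignments consistent.

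Then $B_V=S$. With $S_0=I$, the ends of the tails carry the bits

$$S_0\oplus S_1,\quad S_1\oplus S_2,\quad\dots,\quad S_{k-1}\oplus S_k .$$

They all belong to $X\cup V$, and the other members of $X\cup V$ are constant. Every pattern of these $k$ bits has positive probability under either value of $I$, so $p_1\ll p_0$.

The parity of the bits is $I\oplus S$. Consequently $\beta_0$ equals this parity, and the left side of (7) is $P(1\oplus S=1)=2/3$. The right side is $1/3$. This contradiction shows that $A$ is primal fixable, and completes the proof. ∎

### A.4 Continuous variables and marginalizations

For Corollary 5, take $a=1$. If statement 1 holds, Theorem 2 gives statements 2 and 3 whenever $c_0$ has no zero. Suppose statement 1 fails. The set of parameters for which $c_0$ has no zero is open, by compactness of the state space, and $m_1$ is continuous on it. We must show that its subset $\{m_1=1\}$ is nowhere dense.

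Otherwise $m_1=1$ on a ball of radius $r$ about some $\theta$. Shrink $r$ so that $|c_0|$ and all conditional densities are bounded away from zero for all measurable mechanisms within distance $r$ of $\theta$.

Let $\theta'$ be constant on the cells of a regular grid and within distance $r/2$ of $\theta$. Convolve $\theta'-\theta$ with a continuous approximate identity, treating each copy of $[0,1]$ as a circle, and add the result to $\theta$. This preserves normalization and produces continuous mechanisms in the ball that converge boundedly and almost everywhere to $\theta'$. Dominated convergence gives $m_1(\theta')=1$.

On a sufficiently fine grid, these $\theta'$ include a nonempty open set of parameters of a finite-state model on $\mathcal G$. This contradicts Theorem 4.

For Corollary 6, apply Theorem 4 to each candidate and each $a$, treating the unused variables as hidden. A finite union of null sets is null. ∎

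### A.5 Remainder and asymptotic linearity

The definitions give $t_z+\rho u_z=F_1$ for both $z$, and $\lambda_0u_0+\lambda_1u_1=0$. Therefore

$$
\sum_z\hat\lambda_z(t_z+\hat\rho u_z)=F_1+(\hat\rho-\rho)(\hat\lambda_0-\lambda_0)c_0 .
$$

Multiplying by $g$ and integrating turns the left side into $\sum_z\mathbb E[\bar b_z]$. Conditioning on $(Z,X)$ also gives

$$
P\hat\Phi=\sum_z\mathbb E[\bar b_z]+\sum_z\mathbb E\big[(e_z/\hat e_z-1)(\bar b_z-\hat b_z)\big].
$$

This proves Lemma 7 and shows that $P\Phi=\psi_g$.

For Theorem 8, let $P_{n,j}$ be the empirical measure of fold $j$. Then

$$
P_{n,j}\hat\Phi-\psi_g=(P_{n,j}-P)\Phi+(P_{n,j}-P)(\hat\Phi-\Phi)+(P\hat\Phi-\psi_g).
$$

Since $|c_0|\le1/e_0+1/e_1$, Lemma 7 and the Cauchy–Schwarz inequality make the last term $o_P(n^{-1/2})$.

Boundedness and conditional Jensen's inequality give $\|\bar b-b\|\lesssim\|\hat\rho-\rho\|+\|\hat\lambda-\lambda\|$. Hence $\|\hat\Phi-\Phi\|=o_P(1)$. Chebyshev's inequality, conditional on the training folds, makes the middle term $o_P(n^{-1/2})$. Averaging over folds gives the expansion.

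Because $\Phi$ and $\hat\Phi$ are uniformly bounded, Chebyshev's inequality also gives $\hat\sigma_g^2-\operatorname{Var}(\Phi)=o_P(1)$. The normal limit follows from Lindeberg's theorem. All constants depend only on the assumed bounds and the number of folds. ∎

### A.6 The biconvex inequalities

*Necessity.* Let $T=A(0)+A(1)$ be the compliance type. It has law $\bar\tau$. In $\mathcal G^*$, delete $Z$ and replace $A$ by $T$. By Lemma 1, $T$ and $I$ are d-separated given $W$. Thus $\tau^*=P(T=\cdot\mid W(a))$ does not depend on $a$. At the level of $W$,

$$
u_1=\tau_0^*p_0,\qquad c_a=\tau_1^*p_a,\qquad t_0=\tau_2^*p_1 .
$$

The two potential laws are equivalent, and hence equivalent to the observed law. As in Appendix A.2, the functions $\rho$ and $\tau$ are the same whether computed from $W$ or from $V$. It follows that $\rho=p_1/p_0$ and $\tau=\tau^*$, and that $F_0\,d\mu$ is the law of $V(0)$.

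Order $W_1,\dots,W_K$ topologically, with the non-descendants of $A$ first. Under the law of $W(0)$, define

$$(\rho^{(k)},\tau^{(k)})=\mathbb E[(\rho,\tau)\mid W_{\le k}].$$

This martingale runs from $(1,\bar\tau)$ to $(\rho,\tau)$. Its first coordinate is the likelihood ratio of $W_{\le k}$, and its second is $P(T=\cdot\mid W_{\le k},I=0)$. We claim that for each $k$,

$$
W_k\perp I\mid W_{<k}\qquad\text{or}\qquad W_k\perp T\mid W_{<k},I. \tag{8}
$$

If $W_k$ is not a descendant of $A$, the first statement holds. Otherwise, suppose both fail, and take active walks from $I$ and from $T$, each stopped on first reaching $W_k$. Both end with an arrow into $W_k$, because $W_k$ is not an ancestor of $I$, $T$ or $W_{<k}$.

Their concatenation is active given $W_{\le k}$. All its vertices are ancestors of $I$, $T$ or $W_{\le k}$, so it avoids $W_{>k}$. It therefore d-connects $I$ and $T$ given $W$, a contradiction.

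By (8), at least one coordinate of the martingale is unchanged at each step. Applying conditional Jensen's inequality to the other coordinate, step by step, proves (3).

*Sufficiency.* By (3) with $\varphi=\pm1$, $F_0\,d\mu$ is a probability measure. Let $\nu$ be its image under $(\rho,\tau)$.

For $w\in\mathcal K$, let $\mathcal L(w)$ be the set of terminal laws of $\mathcal K$-valued martingales on finite probability trees that start at $w$, move only $\rho$ at odd steps, and move only $\tau$ at even steps. Steps without movement are allowed, so $\mathcal L(w)$ is convex.

Suppose $\nu$ is outside the weak closure of $\mathcal L(1,\bar\tau)$. The Hahn–Banach theorem and uniform approximation give a Lipschitz function $f$ such that

$$
\int f\,d\nu<\varphi(1,\bar\tau),\qquad\text{where }\ \varphi(w)=\inf_{\ell\in\mathcal L(w)}\int f\,d\ell .
$$

Clearly $\varphi\le f$. Making one initial split and then following nearly optimal martingales shows that $\varphi$ is biconvex.

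The function $\varphi$ is also Lipschitz. For points $x,x'$ of a simplex, maximal coupling gives a stochastic matrix $Q$ with $Qx=x'$ and

$$\sum_jx_j\|Q\delta_j-\delta_j\|_1=\|x-x'\|_1,$$

where the $\delta_j$ are the vertices. Thus $Q$ moves any random point with mean $x$ by at most $\|x-x'\|_1$ in expectation. Both factors of $\mathcal K$ are simplices, and applying such an affine map to each factor sends $\mathcal L(w)$ into $\mathcal L(w')$. The Lipschitz property follows.

We obtain $\int\varphi\,d\nu\le\int f\,d\nu<\varphi(1,\bar\tau)$, contradicting (3). Hence some sequence of such trees has terminal laws converging weakly to $\nu$.

Since $\mathcal K$ is compact, we can couple $V\sim F_0\,d\mu$ with the leaf $\Lambda$ of each tree so that, along the sequence,

$$
\mathbb E\big\|(\rho(V),\tau(V))-(\rho_\Lambda,\tau_\Lambda)\big\|_1\longrightarrow0. \tag{9}
$$

As $\Lambda$ takes finitely many values, the coupling can be realized as $\Lambda=h(V,\zeta)$.

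It remains to turn each tree into a causal model. Let it have depth $K$ and transition probabilities $q(w_k\mid w_{<k})$. Draw a hidden $T\sim\bar\tau$, draw $Z$ independently with its observed law, and set $A=\mathbb I(T+Z\ge2)$. Generate $W_k$ with probabilities

$$
q(w_k\mid w_{<k})\Big(\frac{\rho^{(k)}}{\rho^{(k-1)}}\Big)^{A}\quad(k\text{ odd}),\qquad
q(w_k\mid w_{<k})\frac{\tau_T^{(k)}}{\tau_T^{(k-1)}}\quad(k\text{ even}).
$$

These sum to one by the martingale property. Mechanisms at null histories are arbitrary. Finally, draw $W_{K+1}=(V,\zeta)$ from $F_0\,d\mu\,d\zeta$, conditioned on $h(V,\zeta)=W_{\le K}$.

The children of $A$ are the odd-indexed vertices among $W_{\le K}$, while its bidirected neighbors are the even-indexed ones, which are confounded only through $T$. So $A$ is primal fixable. The potential laws are equivalent because $\rho\ge1/L$, and $W$ is almost surely a function of $(V,\zeta)$. The resulting law of $(Z,A,(V,\zeta))$ therefore lies in $\mathcal P$.

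The transition probabilities telescope. Given $Z=z$, the density of $(A=a,V,\zeta)$ relative to $F_0\,d\mu\,d\zeta$ is

$$
\rho_\Lambda^{\,a}\sum_{j:\ \mathbb I(j+z\ge2)=a}\tau_{\Lambda,j}.
$$

Under $P$, the density is the same expression evaluated at $(\rho(V),\tau(V))$. This expression is Lipschitz on $\mathcal K$, so (9) gives convergence in total variation. This proves Theorem 9. ∎
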